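\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Vote}{\textsc{Vote}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}

\title{Constant Overhead for Fully Utilized Distributed Protocols\\ with Unknown Channel Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ users running an $R$-round synchronous protocol in which every link carries one bit each way per round, $L$ bits in all. An adversary who cannot observe the channels flips $T$ bits, where $T$ is finite and unknown. Can the protocol be simulated while losing only a constant factor in both communication and time?

We show that it can, on every connected network, provided that silence is free, the users know a spanning tree of depth $D$, and $R\ge D\log^3(n/\delta)$. Our simulation fails with probability at most $\delta$, sends $O(L+T)$ bits, and takes $O(R+T)$ steps. The best previous bound for unknown $T$ was $O(L\log(nL/\delta)+T)$ bits. Our simulation is not computationally efficient.

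Under the same assumptions, for maximum degree $\Delta$ and $1\le\kappa\le\log\Delta$, we can send $O(\kappa L+T)$ bits and finish in $O(\kappa\Delta^{1/\kappa}R+T')$ steps, where $T'$ counts only the flips met along one path through space and time. We prove that on a star the exponent $1/\kappa$ is optimal up to a factor $O(\log\log\Delta)$. Finally, $O(L\log\Delta+T)$ bits suffice even against an adaptive adversary who sees which channels are in use and learns every bit after a constant delay.
\end{abstract}

\section{Introduction}

Picture a network in which every user talks to every neighbor in every round. An adversary may flip bits wherever she likes, and nobody knows how long she will keep at it. She can always hold up the computation by jamming one link, and the most we can ask is that she pay for the delay. Can the users make her pay in full, while running at a constant fraction of their usual speed and cost when she is idle?

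Aggarwal, Dani, Hayes and Saia~\cite{ADHS} showed that such an adversary can be tolerated when the channels are private. They protect each message so well that it is essentially never forged. This costs $\log(nL/\delta)$ bits per message, which is optimal up to a constant for long messages but is a logarithmic loss for short ones. Their algorithm is for asynchronous protocols, and they ask what can be done for synchronous ones.

We study this question in the standard \emph{fully utilized} synchronous model~\cite{RS,HS,BEGH}. Communication and time have to be considered together. Silence is free, so a user who may wait very long can hide many bits of authentication in the moment at which it speaks. We show that no such waiting is needed to remove the logarithm: both costs can be kept within a constant factor at once.

\paragraph{Our Problem and Result}
The network is connected and has $n\ge2$ users and $m$ links. Let $\Delta$ be the larger of $2$ and its maximum degree. The protocol $\pi$ has $R$ rounds and sends $L=2mR$ bits. The adversary flips $T$ bits in total. We write $T_\omega\le T$ for the largest number of flips met by a traveller who watches one link at a time and moves to an adjacent link at most once every $\omega$ steps. Section~\ref{sec:model} gives the full model.

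\begin{theorem}\label{thm:main}
Let $\pi$ be fully utilized, and suppose the users know a rooted spanning tree of depth $D$. Let $0<\delta\le1/2$, let $1\le\kappa\le\lceil\log2\Delta\rceil$ be an integer, and put $\omega=\lceil\kappa\Delta^{1/\kappa}\rceil$ and $\Lambda=\log^3(n/\delta)$. There is a protocol $\pi'$ such that, for every input and every oblivious adversary with finite $T$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item Every user halts with its correct transcript of $\pi$.
\item The number of bits sent is $O(\kappa L+T+m\Lambda)$.
\item The latency is $O(\kappa R+T+D\Lambda)$, and is also $O(\omega R+T_\omega+\omega D\Lambda)$.
\end{enumerate}
The hidden constants are absolute, and the users need not know $R$ or $T$.
\end{theorem}

For $\kappa=1$ and $R\ge D\Lambda$, this is $O(L+T)$ bits and $O(R+T)$ steps on every network. No better latency is possible in terms of $R$ and $T$, since the adversary can randomize a bridge of the network for $\Omega(T)$ steps. The second latency bound matters when the noise is spread over many links.

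For $\kappa$ of order $\log\Delta$, the adversary may be much stronger. A \emph{$d$-delayed} adversary is adaptive, sees at once which channels are in use, and learns all bits and coin tosses $d$ steps after they occur.

\begin{theorem}\label{thm:delay}
There is an absolute constant $d$ such that, for $\kappa=\lceil\log2\Delta\rceil$, Theorem~\ref{thm:main} holds against every $d$-delayed adversary who makes finitely many flips. Here $T$ and $T_\omega$ refer to the flips actually made.
\end{theorem}

Thus on networks of bounded degree we get constant overhead with channels that stay private for only $O(1)$ steps. Our last result shows that the tradeoff between $\kappa$ and $\omega$ in Theorem~\ref{thm:main} is nearly the best possible.

\begin{theorem}\label{thm:lower}
For every $C\ge1$ there is $c>0$ with the following property. For all large $\Delta$ and even $R\ge\log\Delta$, there is a fully utilized $R$-round protocol $\pi$ on the star with $\Delta$ leaves for which the following holds. Let $\kappa\ge1$ and let $\omega\ge\log\Delta$ be an integer. Suppose that, for every input and oblivious adversary, with probability at least $1-1/n$, some protocol $\pi'$ simulates $\pi$ correctly using at most $C(\kappa L+T)$ bits and $C(\omega R+T_\omega)$ steps. Then
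\[
\omega\ \ge\ \Delta^{c/(\kappa\log\log\Delta)}.
\]
\end{theorem}

We note three respects in which~\cite{ADHS} remains stronger. It charges only for the messages that $\pi$ actually sends, which is better when $\pi$ leaves most links idle. It needs no spanning tree. It is also computationally efficient, whereas we decode tree codes by exhaustive search.

\subsection{Related Work}

\paragraph{Interactive Communication}
Schulman~\cite{Sch} introduced interactive coding and tree codes. Dani et al.~\cite{DHMSY} introduced the setting of private channels and unknown $T$ for two parties, and showed that some privacy is necessary. Fargion, Gelles and Gupta~\cite{FGG} obtain $O(L+T)$ bits with exponentially small error for two parties. The only result we know for general networks and unknown $T$ is~\cite{ADHS}. Applied to a fully utilized protocol, it sends $O(L\log(nL/\delta)+T)$ bits.

\paragraph{Networks with Bounded Noise}
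Rajagopalan and Schulman~\cite{RS} handle random noise with slowdown $O(\log\Delta)$. Hoza and Schulman~\cite{HS} show that the same compiler tolerates an $\Omega(1/m)$ fraction of adversarial errors at constant rate, and they reach $\Omega(1/n)$ at a lower rate. Other schemes~\cite{JKL,CGH,GKR} also tolerate fractions of order $1/n$ or less. Most of these works allow a fully informed adversary, and~\cite{GKR} allows insertions and deletions, so the models differ from ours. As in~\cite{ADHS}, we pass the $1/n$ barrier because links under attack carry more of the traffic.

\paragraph{Lower Bounds}
Braverman, Efremenko, Gelles and Haeupler~\cite{BEGH} prove an overhead of $\Omega(\log n/\log\log n)$ on a star with random noise, when every user transmits in every step. Gelles and Kalai~\cite{GK} prove a logarithmic bound for a sparse protocol on a cycle. Our Proposition~\ref{prop:lower} extends the bound of~\cite{BEGH} to users who decide adaptively when to speak and pay nothing for silence, and it gives the dependence on the noise rate.

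\paragraph{Borrowed Ideas}
Our rewinding procedure and its analysis along a walk are a variant of~\cite{RS,HS}. Our control lane follows the four-step exchange of~\cite{ADHS}, including its use of silence as an acknowledgment. Signalling by the position of a pulse is classical; see~\cite{Ver}. Silence is used to carry information in~\cite{AGS}, and delayed adversaries are studied for one-way codes in~\cite{DJLS}. In the lower bound, the hard protocol and the idea of revealing its path while tracking information come from~\cite{BEGH}.

\subsection{Formal Model}\label{sec:model}

\paragraph{The protocol $\pi$}
In each round, every user sends one bit to each neighbor, as a function of its input and the bits received so far. Any coins of $\pi$ are treated as part of the input. The number of rounds $R$ may depend on the inputs, and the users recognize the last round when it ends. We extend $\pi$ by sending zeros after round $R$, and arbitrarily on impossible histories.

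\paragraph{Synchrony of $\pi'$}
The users share a clock and have private coins. Each link consists of two one-way channels. In each \emph{step}, the sender on a channel either sends one bit or is silent. Local computation is instantaneous. The \emph{latency} is the step at which the last user halts.

\paragraph{Silence on the channel}
We use the convention of~\cite{DHMSY,ADHS}. A bit that is sent arrives intact unless it is flipped. In the first step of a run of silence, the receiver gets a \emph{default bit} that the adversary chooses for free. In each later step of the run, it gets the previous bit again, unless that step is flipped. An \emph{oblivious} adversary knows $\pi$, $\pi'$ and the inputs, and fixes in advance all default bits and the set of $T$ flipped (channel, step) pairs.

\paragraph{Trajectories}
A \emph{trajectory} assigns a link to each step, and \emph{meets} the flips made on that link in that step. Its \emph{length} is the total number of moves between adjacent links that it needs; it may make several between two steps. It is \emph{$\omega$-slow} if any two moves are at least $\omega$ steps apart. Then $T_\omega$ is the most flips met by an $\omega$-slow trajectory.

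\paragraph{Additional Assumptions}
Each user knows $n$, $\delta$, $\kappa$, $D$, and its parent and children in the tree. If the topology is known, as in~\cite{RS,HS}, a tree with $D$ at most the diameter is available for free. Logarithms are to base $2$.

\subsection{Overview of Our Result}

A message of constant length can always be forged with some probability, so we let forgeries happen and repair them by rewinding. Rewinding succeeds if few symbols are lost along any one walk through the network. The difficulty is that the adversary may have the budget to destroy far more symbols than this.

We therefore give each symbol a slot of adjustable length $\sigma$. On a quiet link, only $O(\kappa)$ bits are sent in the slot, at random positions. On an attacked link, the traffic grows in proportion to the attack. Blocking the symbol costs $\Omega(\sigma)$ flips, and forging it succeeds with probability $(\kappa/\sigma)^{\Omega(\kappa)}$, however many flips are spent. So longer slots buy security at no cost in bits.

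We simulate $\pi$ in chunks, and check each chunk over the spanning tree using a few strongly protected messages. Slots grow after an aborted chunk and shrink after a successful one. This keeps the number of attempts proportional to the number of successes, apart from attempts that the adversary has paid for.

\subsection{Rate}

Take $\kappa=1$ and $R\ge\Lambda$. The number of bits sent then satisfies $L'\le C(L+T)$ for an absolute constant $C$. If the noise rate $T/L'$ turns out to be at most $1/(2C)$, then $L'\le2CL$. So we have constant rate at a constant noise rate on every network.

Random noise contributes little to $T_\omega$.

\begin{lemma}\label{lem:random}
Let $C\ge1$, $\varepsilon\le2^{-8C}$ and $\tau\ge\omega\ge\log\Delta$. Flip each channel independently with probability $\varepsilon$ in each of the first $\tau$ steps, and never afterwards. Then $T_\omega\le\tau/C$ except with probability $m2^{-\tau}$.
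\end{lemma}
\begin{proof}
There are at most $m2^\tau(2\Delta)^{2\tau/\omega}\le m2^{5\tau}$ slow trajectories over these steps. Each meets more than $\tau/C$ flips with probability at most $2^{2\tau}\varepsilon^{\tau/C}\le2^{-6\tau}$.
\end{proof}

Apply this with $\kappa=\lceil\log2\Delta\rceil$ and $\tau$ a large multiple of $\omega(R+D\Lambda)$. Under random noise of small constant rate, $\pi'$ then halts by step $\tau$ with high probability. Thus for $R\ge D\Lambda$ the same algorithm also achieves the $O(\log\Delta)$ slowdown of~\cite{RS}.

\subsection{Paper Organization}
Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Section~\ref{sec:delay} treats delayed adversaries. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists open problems.

\section{Our Algorithm}\label{sec:alg}

\subsection{Notation and Definitions}

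\paragraph{Tree Codes}
We use the following result.

\begin{theorem}[\cite{Sch}]\label{thm:tree}
There is a finite alphabet $\Sigma$ and an online encoding of sequences over four letters, producing one symbol of $\Sigma$ per letter, with the following property. If two sequences of length $t$ first differ at position $j$, then their encodings differ in at least half of the positions $j,\dots,t$.
\end{theorem}

We take $\Sigma=\{0,\dots,|\Sigma|-1\}$ with $|\Sigma|\ge16$, and fix the constant $W_0=2^{12}(|\Sigma|+4)^2$.

\paragraph{Error-correcting Codes and Fingerprints}
By the Gilbert--Varshamov bound, there are codes over $\Sigma$ of constant rate and relative distance $3/4$. A \emph{fingerprint} of a $B$-bit string, with error $\zeta$, is a random point of a finite field together with the value there of the polynomial whose coefficients are the string. It takes $O(\log(B/\zeta))$ bits, and matches any fixed different string with probability at most $\zeta$.

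\paragraph{Cells and Windows}
Time is divided into \emph{cells} of three steps, which belong alternately to the \emph{data lane} and the \emph{control lane}. A \emph{window} is a run of $W$ cells of one lane, indexed by $\mathbb Z_W$. In a window, a sender either stays silent or \emph{marks} one cell. There are two formats.
\begin{itemize}
\item In a \emph{sparse} window, the marked cell is (silence, $0$, $1$) and all other cells are silent.
\item In a \emph{filled} window, the marked cell is $001$ and all other cells are $000$. Filled windows always have $W=W_0$.
\end{itemize}
Either way, marking costs $O(1)$ bits. A cell is \emph{active} if its three received bits are not all equal.

Call a cell of a sparse or silent window \emph{disturbed} if its second or third step is flipped. Call a cell of a filled window that is being transmitted disturbed if some but not all of its steps are flipped. In every case:
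\begin{equation}\label{eq:cells}
\text{an unmarked cell is active iff it is disturbed; an undisturbed marked cell is active.}
\end{equation}

\paragraph{Probes}
A user $u$ may be \emph{serving} a symbol $x\in\Sigma$ to a neighbor $v$. A \emph{probe} of $u$ by $v$ takes two windows.
\begin{enumerate}
\item In the first, $v$ marks a uniformly random cell $a$.
\item If $u$ is serving $x$ and sees exactly one active cell $a'$, it marks $a'+x$ in the second window. If it is serving and sees several active cells, it marks a fresh uniformly random cell. Otherwise it is silent.
\item If $v$ sees no active cell, the probe returns $\emptyset$. If it sees exactly one, $b$, and $b-a\in\Sigma$, the probe returns $b-a$. Otherwise it returns $\bot$.
\end{enumerate}
The \emph{right} answer is $x$ if $u$ is serving $x$, and $\emptyset$ if $u$ is not serving. An answer is \emph{wrong} if it is neither right nor $\bot$. All procedures below run in both directions of each link at once. At any moment the two copies use opposite channels, so they do not interfere.

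\subsection{Algorithm Overview}

The rounds of $\pi$ are divided into \emph{chunks}. An attempt to simulate one chunk is a \emph{phase}, and each phase has a \emph{level} $i\ge0$. The root announces the phase over the control lane. At an agreed step the users start simulating the chunk over the data lane; a user who has not received the announcement by then is \emph{late}. Afterwards they compare fingerprints and report to the root. The phase either \emph{succeeds} or is \emph{aborted}.

\subsubsection*{Control Rounds}
Each user keeps a queue of control messages for each neighbor. A message queued at step $t$ has $O(\log(nt/\delta))$ bits, including a serial number that lets the receiver ignore duplicates. The control lane is divided into \emph{control rounds}. A round starting at step $t$ has parameter $\lambda=\lambda(t)=\lceil c_0\log(nt/\delta)\rceil$. The constant $c_0\ge5$ is large enough that every queued message has a codeword of length $\lambda$.

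All control windows are filled. A \emph{burst} consists of $\lambda$ windows, each with an independent uniform mark. The receiver \emph{hears} a burst if more than $\lambda/2$ of the windows contain an active cell. A control round from $u$ to $v$ has three parts and lasts $24W_0\lambda$ steps.
\begin{enumerate}
\item If its queue is nonempty, $u$ sends a burst, and in part 2 it serves the successive symbols of the codeword of its first message.
\item If $v$ heard a burst, it makes $\lambda$ probes. It \emph{receives} a message if the answers agree with that message's codeword in at least $3\lambda/4$ places.
\item If $v$ heard a burst but received nothing, it sends a burst. If $u$ sent a message and hears no burst, it removes the message from its queue.
\end{enumerate}

\subsubsection*{Transfers}
In the procedure $\Vote(k_0,k_1)$, user $v$ makes up to $k_1$ probes. It stops at the first $k\ge k_0$ for which some element of $\Sigma\cup\{\emptyset\}$ has been returned by more than half of the $k$ probes, and \emph{decides} on that element. Time for all $k_1$ probes is reserved in any case.

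At level $i$, put $W=2^iW_0$ and $s=1500\kappa$. A \emph{transfer} of a symbol from $u$ to $v$ runs as follows, with $u$ serving the symbol throughout.
\begin{enumerate}
\item Run $\Vote(s,sW)$ with sparse windows of $W$ cells.
\item If there is no decision, run $\Vote(sW,sW^2)$ with filled windows.
\end{enumerate}
If $v$ does not decide on a symbol, it records $0$. The time reserved for a transfer is a \emph{slot}, and has $\Theta(\kappa4^i)$ steps. A transfer is \emph{forged} if $v$ decides on a wrong answer. It is \emph{jammed} if its link has at least $sW^2/2$ flips during the slot.

\subsubsection*{Simulating a Chunk}
A chunk of $B$ rounds takes $2B$ slots. Number the rounds from the start of the chunk. Each user $v$ keeps a stack, initially empty. Entry $r$ records the bits $v$ believes it received in round $r-1$ (none if $r=1$), and the bits that $\pi$ then has it send in round $r$.

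In each slot, $v$ pushes, pops or holds. From the viewpoint of one neighbor this is one of four letters: push $0$, push $1$, pop, hold. User $v$ transfers to that neighbor the next symbol of the tree encoding of these letters.

To choose its action in slot $t$, user $v$ decodes the $t-1$ symbols recorded from each neighbor $u$ to a sequence with a nearest encoding. Applying that sequence to the empty string, ignoring impossible pops, gives a string $y_u$. If the decoding is right, $y_u$ lists the bits for $v$ on the stack of $u$. Let $h$ be the height of the stack of $v$.
\begin{enumerate}
\item If for some $u$ the bits from $u$ recorded on the stack are not a prefix of $y_u$, pop.
\item Otherwise, if $|y_u|\ge h$ for all $u$, push entry $h+1$, using bit $h$ of each $y_u$.
\item Otherwise, hold.
\end{enumerate}

A \emph{trail} is a set of transfers in distinct slots whose receivers are visited, in the order of the slots, by one walk $v_1,\dots,v_{2B}$. Consecutive users of a walk are equal or adjacent.

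\subsection{Failure Events}

Three events can invalidate our guarantees.
\begin{enumerate}
\item \emph{Control failure}: in some control round, at least $\lambda/2$ windows of a burst contain no active cell, or at least $\lambda/2$ probes by one user of one neighbor are wrong.
\item \emph{Collision}: a fingerprint matches a different string.
\item \emph{Forged trail}: in a phase with nobody late, some trail consists of $B/16$ forged transfers, although either (a) at most $\kappa4^iB$ flips occur during the $2B$ slots, or (b) $4^i\ge\Delta^{1/\kappa}$.
\end{enumerate}

\subsection{The protocol $\pi'$}

Put $\ell=\lceil\log n\rceil$ and $B_0=16\lceil\log(n/\delta)\rceil$. \emph{Stage} $j=0,1,\dots$ consists of the next $\ell$ chunks, each of $B=2^jB_0$ rounds. Each stage starts at level $0$. After an aborted phase, the level rises by one and the same chunk is tried again. After a successful phase, the level falls by one, unless it is $0$, and the next chunk is tried.

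Let $G=\Theta(\kappa4^iB)$ be the duration of $2B$ slots. Phase number $p$, starting at step $t_0$, runs as follows.
\begin{enumerate}
\item The root sends $t_0$ and the outcome of the previous phase down the tree. If that phase succeeded, each user appends its result to its transcript. Every user can now compute the chunk and the level.
\item Let $t_1$ be the first step of the earliest data cell with $t_1-t_0\ge G+120W_0D\lambda(t_1)$. Users who have the announcement before $t_1$ simulate the chunk from $t_1$ until $t_2=t_1+G$.
\item Once it has the announcement and $t_2$ has passed, each user reads $B$ incoming bits per neighbor from its first $B+1$ stack entries, using zeros for missing bits. It computes the outgoing strings that $\pi$ prescribes for these bits. It sends each neighbor a fingerprint of the string for that neighbor, with error $\delta/(6n^2p^2)$.
\item Once it also has all neighbors' fingerprints and all children's reports, it reports to its parent. The report is positive if the user was not late, all fingerprints match its incoming strings, and all children's reports are positive.
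\end{enumerate}
The phase ends at the step $t_3$ when the root forms its own report, and succeeds if that report is positive. If the successful chunk contains round $R$, the root sends \textsc{stop} down the tree in place of the next announcement. On \textsc{stop}, a user appends its last result, forwards the message, and halts at the end of a control round once its queues are empty.

\section{Analysis}\label{sec:analysis}

\subsection{Probability of Failure}

\begin{lemma}\label{lem:probe}
A probe with no flips returns the right answer. Conditioned on any past, a uniform mark leaves its window without an active cell with probability at most $2/W$, and a probe is wrong with probability at most $(|\Sigma|+4)/W$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:cells}. Let $F$ be the set of disturbed cells of a window with mark $a$. Call the mark \emph{hit} if $a\in F$ and $|F|\le2$. A uniform mark is hit with probability at most $2/W$. By~\eqref{eq:cells}, if the mark is not hit, then either $F=\emptyset$ and $a$ is the only active cell, or $F\ne\emptyset$ and there are at least two active cells. This gives the second claim.

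Suppose $u$ is serving $x$. Let $b=a+x$ if the first window is undisturbed, and let $b$ be the fresh cell of $u$ otherwise. Then $b$ is uniform, and $u$ marks $b$ unless $a$ is hit. If neither $a$ nor $b$ is hit, the probe returns $b-a$ or $\bot$. It can then be wrong only if $b$ is fresh and $b-a\in\Sigma$. The total probability is at most $(4+|\Sigma|)/W$.

If $u$ is not serving, the active cells of the second window do not depend on $a$. So a symbol is returned with probability at most $|\Sigma|/W$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Consider a transfer whose link has $f$ flips during the slot. It costs $O(\kappa+f)$ bits, even if one endpoint is late. If $v$ takes part and the transfer is not jammed, then $v$ decides. Conditioned on any past, the transfer is forged with probability at most $W^{-375\kappa}$, and it is never forged if $f=0$.
\end{lemma}
\begin{proof}
At most $f$ probes fail to return the right answer, so $\Vote(k_0,k_1)$ makes at most $\max(k_0,2f+1)$ probes. If it does not decide, then $f\ge k_1/2$. In particular, the second vote runs only if $sW\le2f$, and it fails to decide only if the transfer is jammed. User $u$ transmits only in response to a probe or a flip. This proves the first two claims.

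Consider a vote with windows of $w\ge W_0$ cells. By the choice of $W_0$ we have $4(|\Sigma|+4)/w\le w^{-1/2}/16$. A wrong decision after $k$ probes needs more than $k/2$ wrong answers. By Lemma~\ref{lem:probe}, a wrong decision therefore has probability at most
\begin{equation}\label{eq:vote}
\sum_{k\ge k_0}2^k\Big(\frac{|\Sigma|+4}{w}\Big)^{k/2}\le\sum_{k\ge k_0}4^{-k}w^{-k/4}\le\tfrac13w^{-k_0/4}.
\end{equation}
The two votes contribute at most $\frac13W^{-s/4}+\frac13W_0^{-sW/4}\le W^{-s/4}$.
\end{proof}

\begin{lemma}\label{lem:failure}
With probability at least $1-\delta$, no failure event occurs.
\end{lemma}
\begin{proof}
We bound by $\delta/3$ the probability that each kind of event is the first to occur.

In a control round, each of the three ways to fail has probability at most $2^\lambda16^{-\lambda/2}=2^{-\lambda}$, by Lemma~\ref{lem:probe}. The sum over channels and rounds is at most $3n^2\sum_t(\delta/nt)^5\le\delta/3$. Collisions have total probability at most $\sum_pn^2\cdot\delta/(6n^2p^2)\le\delta/3$.

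Now fix a phase and condition on the past at step $t_1$. Put $q=W^{-375\kappa}$. By Lemma~\ref{lem:transfer}, any given $B/16$ transfers in distinct slots are all forged with probability at most $q^{B/16}$.

In case (a), the flips are fixed, and they touch at most $2\kappa4^iB$ transfers. Only these can be forged. Since $32e\kappa4^i\le W^{3\kappa}$, a forged trail has probability at most
\[
\binom{2\kappa4^iB}{B/16}q^{B/16}\le(32e\kappa4^iq)^{B/16}\le W^{-B}.
\]

In case (b), we count trails. There are at most $n(2\Delta)^{2B}$ walks, $2^{2B}$ sets of slots, $4^{2B}$ nondecreasing assignments of these slots to positions on the walk, and $\Delta^{2B}$ choices of senders. As $n\le2^B$, there are at most $(2\Delta)^{9B}$ trails. Case (b) gives $W^{2\kappa}\ge2\Delta$, so the probability is at most $W^{18\kappa B}q^{B/16}\le W^{-B}$.

Each chunk is tried at most once at each level. The total is therefore at most $\sum_{j}\sum_i\ell(2^iW_0)^{-2^jB_0}\le4\ell2^{-B_0}\le\delta/3$.
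\end{proof}

\subsection{Correctness}

For the rest of Section~\ref{sec:analysis} we assume that no failure event occurs. All remaining arguments are deterministic. Call a control round \emph{quiet} on a link if the link has fewer than $\lambda/4$ flips during it.

\begin{lemma}\label{lem:control}
The control lane has the following properties.
\begin{enumerate}
\item A user only receives the first message in its neighbor's queue. A message is removed only after it has been received or its receiver has halted.
\item In a quiet round, a nonempty queue loses its first message, and an empty queue causes no bits to be sent.
\item If a message stays in a queue from step $t$ to step $t'$, and the link has $f$ flips in that time, then $t'-t\le120W_0(\lambda(t')+f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Distinct codewords agree in at most $\lambda/4$ places, so receiving any other message needs $\lambda/2$ wrong probes. Every burst that is sent is heard by a running receiver. So if $u$ sends a message and $v$ is running, then $v$ either receives it or sends a burst that $u$ hears. This proves (1).

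In a quiet round, no burst is heard unless one is sent, and more than $3\lambda/4$ probes are right. This proves (2).

A phase adds at most two messages to any queue, and all of them are received before the phase ends. Only the first message of a queue can have been received without being removed. Hence a queue never holds more than three messages. The interval in (3) thus contains at most three quiet rounds and overlaps at most two rounds partially. Every other round lasts at most $96W_0$ steps per flip.
\end{proof}

Call a stack entry \emph{correct} if it agrees with the noise-free execution of $\pi$. The next lemma adapts the argument of~\cite{RS}.

\begin{lemma}\label{lem:trail}
Suppose nobody is late and all earlier chunks were recorded correctly. If some user does not finish with its first $B+1$ entries present and correct, then some trail consists of $B/8$ transfers, each forged or jammed.
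\end{lemma}
\begin{proof}
Let $h_v$ be the height of the stack of $v$, let $g_v$ be the length of its longest correct prefix, and put $\Phi_v=2g_v-h_v\le g_v$. Any action changes $\Phi_v$ by at most one. We claim that if $v$ decodes all its neighbors correctly in slot $t$, then
\begin{equation}\label{eq:progress}
\Phi_v(t)\ge\Phi_u(t-1)+1\quad\text{for some $u$ equal or adjacent to $v$.}
\end{equation}
Below, primes denote the values of $v$ after its action, and unprimed values are from before the slot.

Suppose $v$ pops. If $g_v<h_v$, then $\Phi_v$ rises, and we take $u=v$. If $g_v=h_v$, then the $h_v-1$ recorded bits from some $u$ are correct but are not a prefix of $y_u$. So $\Phi_u\le g_u\le h_v-2=\Phi'-1$.

Suppose $v$ pushes or holds. Then its recorded bits are afterwards a prefix of every $y_u$, so $h_u\ge h'-1$ for all neighbors $u$. If $g'<h'$, then entry $g'+1$ records an incorrect bit of round $g'$ from some $u$. So $g_u\le g'-1$, and $\Phi_u\le2(g'-1)-(h'-1)=\Phi'-1$. If $g'=h'$ and $v$ pushed, take $u=v$. If $g'=h'$ and $v$ held, then some $u$ has $\Phi_u\le h_u\le h'-1=\Phi'-1$. This proves~\eqref{eq:progress}.

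Start from a user $v_{2B}$ that finishes with $g\le B$, and build a walk backwards. If $v_t$ decodes correctly in slot $t$, let $v_{t-1}$ be given by~\eqref{eq:progress}. Otherwise let $v_{t-1}=v_t$. If there are $X$ slots of the second kind, then $B\ge\Phi_{v_{2B}}(2B)\ge2B-2X$. So $X\ge B/2$.

In each such slot $t$, the sequence that $v_t$ decodes for some neighbor first differs from the true one at a position $j\le t-1$. By Theorem~\ref{thm:tree}, at least a quarter of the symbols recorded from that neighbor in the interval $I_t=[j,t-1]$ are incorrect. Choose the interval with the last right endpoint, then the one with the last right endpoint strictly before it begins, and so on. The chosen intervals are disjoint and cover all $X$ right endpoints. Their incorrect transfers form a trail of size at least $X/4\ge B/8$. Each is forged or jammed, by Lemma~\ref{lem:transfer}.
\end{proof}

\begin{lemma}\label{lem:abort}
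Every successful phase records its chunk correctly. For every aborted phase, one of the following holds.
\begin{enumerate}
\item A trajectory of length at most $D$ meets $\Omega(G)$ flips between $t_0$ and $t_1$.
\item A trajectory of length at most $4B$ meets at least $sW^2B/32$ flips between $t_1$ and $t_2$.
\item $4^i<\Delta^{1/\kappa}$, and more than $\kappa4^iB$ flips occur between $t_1$ and $t_2$.
\end{enumerate}
In each case, $\Omega(G)$ flips occur between $t_0$ and $t_2$.
\end{lemma}
\begin{proof}
In a successful phase, each incoming string equals the corresponding outgoing string, and each outgoing string is what $\pi$ prescribes for the incoming ones. By induction on the rounds, all are correct.

Suppose some user is late. Follow the announcement from the root towards it, and let $f$ be the number of flips met before $t_1$. By Lemma~\ref{lem:control}, $t_1-t_0\le120W_0(D\lambda(t_1)+f)$. So $f\ge G/(120W_0)$, which is case 1.

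If nobody is late and the phase is aborted, Lemma~\ref{lem:trail} gives a trail of $B/16$ jammed transfers or a trail of $B/16$ forged ones. A trajectory of length at most $4B$ can occupy each link of a trail during its slot, so the first alternative is case 2. The second is case 3, because the forged trail event does not occur.
\end{proof}

\begin{lemma}\label{lem:halt}
Every user halts with its correct transcript.
\end{lemma}
\begin{proof}
Since $T$ is finite, all sufficiently late control rounds are quiet, so every phase ends. By Lemma~\ref{lem:abort}, only finitely many phases are aborted, and the others are correct. So the root eventually sends \textsc{stop}. No user halts before receiving it, so it reaches everyone. All queues then empty by Lemma~\ref{lem:control}.
\end{proof}

\subsection{Resource Costs}

Let $\tau$ be the latency and $P$ the number of phases, and from now on write $\lambda=\lambda(\tau)$. Let $R'$ be the sum of $\ell B$ over all stages that are begun. Since chunk lengths double, $R'\le2R+\ell B_0$. Let $\Gamma$ be the sum of $G$ over the aborted phases. By Lemma~\ref{lem:abort}, $\Gamma=O(T)$.

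\begin{lemma}\label{lem:count}
Each stage has at most $3\ell$ phases of level less than $\ell$. The sum of $G$ over all phases of positive level is at most $5\Gamma$. Finally, $\lambda P=O(\log^3(n\tau/\delta))$.
\end{lemma}
\begin{proof}
A stage has at most $\ell$ successes. The quantity $\min(i,\ell)$ rises by one at each abort below level $\ell$, and falls by at most one at each success. So there are at most $2\ell$ such aborts.

Each success at level $i\ge1$ can be matched with the latest earlier abort at level $i-1$ in its stage. This matching is one-to-one, and the success has four times the duration $G$ of its partner.

A phase of level $i$ in stage $j$ lasts at least $4^i2^j$ steps. So there are $O(\log\tau)$ stages, each with $O(\ell+\log\tau)$ phases.
\end{proof}

\begin{lemma}\label{lem:slow}
A trajectory of length $H$ meets at most $T_\omega+2\omega H$ flips.
\end{lemma}
\begin{proof}
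Let a slow trajectory make the same moves, each as early as it can but no earlier than the original. Whenever it lags behind, it has moved within the last $\omega$ steps. So it lags for at most $\omega H$ steps, and misses at most two flips in each.
\end{proof}

\begin{lemma}\label{lem:time}
The latency is $O(\kappa R+T+D\Lambda)$ and $O(\omega R+T_\omega+\omega D\Lambda)$.
\end{lemma}
\begin{proof}
In every phase, $t_2-t_0=O(G+D\lambda)$. To bound $t_3-t_2$, trace back from the root the last message that each user waited for. This gives at most $D$ reports, one fingerprint and $D$ announcements, on consecutive links, whose waiting times cover $[t_2,t_3]$. By Lemma~\ref{lem:control}, $t_3-t_2=O(D\lambda+f)$, where $f$ flips are met in this interval by a trajectory of length $O(D)$. The same bound holds for the time from \textsc{stop} until the last user halts. Let $F$ be the sum of all these values $f$. By Lemma~\ref{lem:count},
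\[
\tau=O(\kappa R'+\Gamma+F+D\lambda P).
\]
Since $\Gamma+F=O(T)$, we get $\tau=O(\kappa R'+T+D\lambda P)$.

For the second bound, first consider aborted phases with $4^i<\Delta^{1/\kappa}$. They have $i<\ell$ and $G=O(\omega B)$, so they contribute $O(\omega R')$ to $\Gamma$. Let $\Gamma'$ be the contribution of the others. Each of those is in case 1 or 2 of Lemma~\ref{lem:abort}, and has $\omega\le2\kappa4^i$. In case 2, the trajectory therefore meets at least $4\omega$ flips per unit of length.

Join these trajectories and those counted in $F$ in order of time, using $O(D)$ moves for each junction. The result meets $M=\Omega(\Gamma'+F)$ flips and has length at most $M/(4\omega)+O(DP)$. Lemma~\ref{lem:slow} gives $M\le T_\omega+M/2+O(\omega DP)$. Hence $\tau=O(\omega R'+T_\omega+\omega D\lambda P)$.

It remains to remove $\tau$ from the logarithms. For $A=D$ or $A=\omega D$ we have $A\le n^{O(1)}$, so
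\[
A\lambda P=O\big(A\Lambda+A\log^3(1+\tau/A)\big).
\]
For any constant $\eta>0$, the last term is at most $\eta\tau+O(A)$, so it can be absorbed. Finally, $\kappa\ell B_0=O(\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:bits}
The number of bits sent is $O(\kappa L+T+m\Lambda)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:transfer}, the data lane costs $O(\kappa mB)$ per phase, plus $O(T)$ in total. By Lemma~\ref{lem:count}, phases of level less than $\ell$ contribute $O(\kappa mR')=O(\kappa L+m\Lambda)$. At levels $i\ge\ell$ we have $m\le4^i$, so $\kappa mB=O(G)$. These phases contribute $O(\Gamma)=O(T)$.

In the control lane, rounds that are not quiet cost $O(T)$ in total. A quiet round costs $O(\lambda)$ if it removes a message, and nothing otherwise. There are $O(mP)$ messages. By Lemma~\ref{lem:time}, $\tau\le(n/\delta)^{O(1)}(R+T/m)$. Therefore
\[
m\lambda P=O\big(m\Lambda+m\log^3(1+R+T/m)\big)=O(m\Lambda+L+T).\qedhere
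\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:failure}, \ref{lem:halt}, \ref{lem:time} and~\ref{lem:bits}.
\end{proof}

\section{Simulating Protocols Against a Delayed Adversary}\label{sec:delay}

Let $d=12W_0$, the duration of a probe with filled windows. The adversary now chooses the flips and default bits of step $t$ adaptively. She knows the inputs, which channels carry a bit in each step up to $t$, and all bits and coin tosses up to step $t-d$. Sparse windows are of no use against her.

\subsection{Algorithm}
Let $\kappa=\lceil\log2\Delta\rceil$. At level $i$, put $g=1+\lfloor i/\ell\rfloor$. A transfer now consists of the single procedure $\Vote(sg,sW^2)$ with filled windows. Nothing else changes. In the forged trail event, we drop conditions (a) and (b).

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
We first check Lemma~\ref{lem:probe}. Fix the past, the adversary's coins, and all users' coins other than those of the probe. While the probe lasts, she learns none of its bits or coins. In the first window $v$ transmits throughout, so the disturbed set there is fixed. In the second window, her view depends on the coins of the probe only through whether $u$ transmits.

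If $u$ is serving, define the disturbed set of the second window to be the one she produces when $u$ transmits. This set is fixed, and it is the actual one unless $a$ is hit. If $u$ is not serving, her view does not depend on $a$ at all. So the proof of Lemma~\ref{lem:probe} applies unchanged, and the same reasoning covers the marks of a burst. The bounds for control failures and collisions follow as before.

A slot still has $\Theta(\kappa4^i)$ steps, and a transfer that is not jammed still decides. A transfer costs $O(\kappa g+f)$ bits. By~\eqref{eq:vote}, it is forged with probability at most $W_0^{-375\kappa g}$. Since $W_0^{2\kappa}\ge2\Delta$, the count of trails in Lemma~\ref{lem:failure} bounds the probability of a forged trail in one phase by $W_0^{-gB}$. The sum over all chunks and levels is at most $4\ell^22^{-B_0}\le\delta/3$.

The remaining lemmas are deterministic, and case 3 of Lemma~\ref{lem:abort} no longer arises. In Lemma~\ref{lem:bits}, a phase now costs $O(\kappa gmB)$. For $i<\ell$ we have $g=1$, and for $i\ge\ell$ we have $gm\le2\cdot4^i$. So the same bounds hold.
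\end{proof}

\section{A Lower Bound}\label{sec:lower}

We use the pointer-chasing protocol of~\cite{BEGH}. Each leaf $i$ of the star holds a labelling $f_i:\{0,1\}^{<h}\to\{0,1\}$ of a binary tree. The \emph{path} $b_1\cdots b_h$ is defined by
\[
b_{r+1}=\bigoplus_{i}f_i(b_1\cdots b_r).
\]
Without noise, it is found in $R=2h$ rounds: the leaves send their labels, and the center announces the parity. We take the labellings to be uniform and independent. Default bits are uniform, and each channel is flipped independently with probability $\varepsilon$ in each of the first $\tau$ steps.

\begin{proposition}\label{prop:lower}
Let $\Delta$ be large, $h\ge\frac12\log\Delta$ and $\Delta^{-1/20}\le\varepsilon\le1/2$, and let $\tau$ be arbitrary. Suppose the center outputs the path by step $\tau$ with probability at least $1/2$. Then the expected number of bits sent by step $\tau$ is
\[
\Omega\left(\frac{h\Delta\log\Delta}{\log(1/\varepsilon)\log\log\Delta}\right).
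\]
\end{proposition}

\subsection{Notation and Definitions}

Put $k=\lceil\log\log\Delta\rceil$, $M=\Delta^{1/20}$ and $K=\lfloor\log M/\log(1/\varepsilon)\rfloor\ge1$. Thus $\varepsilon^{-K}\le M$.

\paragraph{Busy Steps}
A step is \emph{busy} on a channel if a bit is sent in that step or the previous one. Let $Q$ be the law of the bits received on a channel that is always silent. In a step that is not busy, the received bit has the conditional law given by $Q$. In every step, each value has conditional probability at least $\varepsilon$. So each busy step changes the probability of a received word, relative to $Q$, by a factor between $\varepsilon$ and $1/\varepsilon$.

\paragraph{The Observer}
For the analysis, we introduce an observer who sees the center's coins and everything the center receives. The observer also has a current node $z$ on the path, initially the root. Between steps it may \emph{open} $z$: it learns $f_i(z)$ for all $i$, and moves to the next node of the path. This does not affect the protocol.

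Given the observer's view, the private states of the leaves (inputs, coins and received bits) are independent. This is because the probability of a view is a product with one factor for each leaf. Let $S_z$ be the set of labelled nodes in the subtree at $z$. With entropy taken in the current posterior, put
\[
d_i=|S_z|-\Ent(f_i|_{S_z})\ge0,\qquad\Psi=\sum_id_i.
\]
Initially $\Psi=0$.

\paragraph{Exposure}
A \emph{parity event} of leaf $i$ has the form $\bigoplus_{w\in U}f_i(w)=\beta$, where $U\subseteq S_z$ is nonempty. Leaf $i$ is \emph{fresh} if $d_i\le1/50$. By Pinsker's inequality, every parity event of a fresh leaf has posterior probability at least $0.4$. Leaf $i$ is \emph{exposed} if some parity event has posterior probability less than $\Delta^{-2/5}$.

\subsection{Analysis}

We will show that exposing most leaves costs $\Omega(K\Delta)$ bits, and that each time this is done the center gains only $O(k)$ bits of the path.

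\begin{lemma}\label{lem:potential}
Conditioned on any view, the following hold.
\begin{enumerate}
\item One step of the protocol raises $\Psi$, in expectation, by at most $\log(1/\varepsilon)$ times the expected number of busy channels.
\item If $\Psi>\Delta/100$, opening one node lowers $\Psi$ by at least $\Delta/250$ in expectation.
\item Suppose that for at least $\Delta/20$ leaves, every parity event has probability at least $\Delta^{-1/2}$. Then opening $k$ nodes, or all remaining nodes if there are fewer, leaves $\Psi$ at most $2^{1-k}$ times its old value in expectation. If at least $k$ nodes remain, each value of the next $k$ bits of the path has probability at most $2^{1-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By independence, the expected rise in $d_i$ is at most the mutual information between the state of leaf $i$ and the bit received from it. This is at most the expected divergence from $Q$ of the law of that bit given the state. The divergence is $0$ if the step is not busy, and at most $\log(1/\varepsilon)$ otherwise.

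(3) If fewer than $k$ nodes remain, $\Psi$ becomes $0$. Otherwise, let $w$ be a node $k$ levels below $z$, and let $A_w$ be the set of its $k$ proper ancestors in $S_z$. Given $f_i$, the path reaches $w$ exactly when the sum modulo $2$ of the other labellings takes one particular value on $A_w$. Every nontrivial Fourier coefficient of this $k$-bit sum has absolute value at most $(1-2\Delta^{-1/2})^{\Delta/20-1}\le2^{-k}$. So the path reaches $w$ with probability at most $2^{1-k}$, whatever $f_i$ is.

After the openings, the posterior of $f_i$ is the old one conditioned on its own labels in $A_w$. So the expected new value of $d_i$ is at most
\[
2^{1-k}\sum_w\Big(|S_w|-\Ent\big(f_i|_{S_w}\,\big|\,f_i|_{A_w}\big)\Big)\le2^{1-k}d_i.
\]
The last inequality is the chain rule: $\Ent(f_i|_{S_z})\le2^k-1+\sum_w\Ent(f_i|_{S_w}\mid f_i|_{A_w})$.

(2) Put $e_i=1-\Ent(f_i(z))$. The same calculation for one level bounds the expected new value of $d_i$ by $\rho_i(d_i-e_i)$. Here $\rho_i$ is the largest probability of a value of the next path bit, given $f_i$. If $\sum_ie_i\ge\Delta/100$, we are done. Otherwise at least two leaves have $e_j\le1/50$. Then $\rho_i\le0.6$ for every $i$, and $\Psi$ falls by at least $0.4\Psi\ge\Delta/250$ in expectation.
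\end{proof}

\begin{lemma}\label{lem:expose}
Fix a view at step $t_0$ in which leaf $i$ is fresh, and let the protocol continue with no openings. Call the link to $i$ \emph{cheap} at step $t$ if its two channels together have at most $K$ busy steps in $(t_0,t]$. With probability at least $0.3$, there is no step at which leaf $i$ is exposed and its link is cheap.
\end{lemma}
\begin{proof}
Let $x$ be the state of the leaf at $t_0$, with posterior law $\mu$. Let $r$ and $y$ be the words received during $(t_0,t]$ by the leaf and by the center on this link. Let $P_\downarrow(r)$ and $P_\uparrow(y)$ be the products of the channel's transition probabilities for these words. The first depends on the center's actions, which the view determines. The second depends on the leaf's actions, which $(x,r)$ determines. Let $Q_\downarrow(r)$ and $Q_\uparrow(y)$ be the same products for silent channels. For an event $E$ about $f_i$, put
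\begin{align*}
Z_t(E)&=\sum_{x\in E,\ r}\mu(x)\,P_\downarrow(r)\,\frac{P_\uparrow(y)}{Q_\uparrow(y)},\\
\nu_t(E)&=\sum_{x\in E,\ r}\mu(x)\,Q_\downarrow(r)\,\mathbf 1[\text{given $(x,r)$, the leaf has at most $K$ busy steps in }(t_0,t]].
\end{align*}
Write $Z_t$ for the first sum taken over all $x$. The posterior probability of $E$ at step $t$ is $Z_t(E)/Z_t$. The number $\nu_t(E)$ is already determined at $t_0$. If the link is cheap at $t$, then
\begin{equation}\label{eq:Z}
Z_t(E)\ge\nu_t(E)/M^2.
\end{equation}

First, we show that with probability at least $19/20$ there is no step at which the link is cheap and $Z_t>20M$. Consider the experiment in which $y$ is drawn from $Q_\uparrow$, whatever the leaf sends. There $Z_t$ is a nonnegative martingale starting at $1$, so it ever exceeds $20M$ with probability at most $1/(20M)$. A history in which the link is cheap is at most $M$ times likelier in the real experiment. Applying this to histories up to the first such step proves the claim.

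Second, let $t^*$ be the first step at which some parity event $E^*$ has $\nu_{t^*}(E^*)<1/(20M)$. If there is none, put $t^*=\infty$. Both $t^*$ and $E^*$ are determined at $t_0$. Suppose $t^*$ is finite, and compare with the experiment in which $r$ is drawn from $Q_\downarrow$, whatever the center sends. This gives
\[
\Pr[E^*\text{ holds and the link is cheap at }t^*]\le M\nu_{t^*}(E^*)<1/20.
\]
Since the leaf is fresh, $\Pr[E^*]\ge0.4$. So the link is cheap at $t^*$ with probability at most $0.65$.

With probability at least $0.3$, then, every step $t$ at which the link is cheap has $t<t^*$ and $Z_t\le20M$. At such a step, \eqref{eq:Z} shows that every parity event has posterior probability at least $1/(400M^4)\ge\Delta^{-2/5}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The observer repeats the following, stopping if it reaches depth $h$.
\begin{enumerate}
\item Open single nodes until $\Psi\le\Delta/100$. Choose a set $A$ of $\lceil\Delta/2\rceil$ fresh leaves, which exists by Markov's inequality.
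\item Run the protocol until at least $0.9|A|$ leaves of $A$ have been exposed at some time since $A$ was chosen. Call this run an \emph{epoch}. If step $\tau$ passes without this happening, the epoch is \emph{cut short} and the observer stops.
\item Open $k$ nodes.
\end{enumerate}
Just before the last step of a completed epoch, at least $\Delta/20$ leaves are not exposed. One step multiplies a posterior probability by at least $\varepsilon$, and $\varepsilon\Delta^{-2/5}\ge\Delta^{-1/2}$. So the hypothesis of Lemma~\ref{lem:potential}(3) holds at the end of every epoch, whether or not it is cut short.

Let $Y$ be the expected number of busy (channel, step) pairs, and $J$ the expected number of epochs. By Lemma~\ref{lem:expose}, in one epoch an expected number of at most $0.7|A|$ leaves of $A$ are exposed while their links are cheap. So the expected number of links with more than $K$ busy steps in the epoch is at least $|A|(0.2-0.9\Pr[\text{cut short}])$. At most one epoch is cut short. Summing over epochs gives $Y\ge K|A|(0.2J-0.9)$, and hence
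\[
J=O\big(1+Y/(K\Delta)\big).
\]

By parts (1) and (3) of Lemma~\ref{lem:potential}, the values of $\Psi$ just after instruction 3 have expected sum at most $2^{1-k}(J\Delta/100+Y\log(1/\varepsilon))$. By part (2), the expected number of single openings is at most $250/\Delta$ times this. Since $2^k\ge K\log(1/\varepsilon)$, that number is $O(J+Y/(K\Delta))$. The expected final depth is therefore $O(k(1+Y/(K\Delta)))$.

If the observer stops at depth at most $h-k$, then the protocol has reached step $\tau$ and the view determines the center's output. By Lemma~\ref{lem:potential}(3), that output is correct with conditional probability at most $2^{1-k}\le1/4$. So the final depth exceeds $h-k$ with probability at least $1/4$. Thus
\[
(h-k)/4=O\big(k(1+Y/(K\Delta))\big).
\]
As $h/k\to\infty$ with $\Delta$, we get $Y=\Omega(hK\Delta/k)$. Each bit sent accounts for at most two busy steps.
\end{proof}

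\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\omega\le\Delta^{1/20}$, since otherwise the conclusion holds with $c=1/20$. Use the random noise above, with $\varepsilon=1/\omega$ and $\tau=\lceil2C\omega R\rceil$. It is a distribution over oblivious adversaries.

For large $\Delta$, Lemma~\ref{lem:random} gives $T_\omega\le\tau/(2C)$ except with probability $\Delta2^{-\tau}$. So with probability at least $1/2$, the protocol $\pi'$ finishes correctly by step $C\omega R+\tau/2\le\tau$. Also $\E[T]=2\Delta\tau/\omega=O(L)$, where constants may now depend on $C$. The expected number of bits sent by step $\tau$ is at most
\[
C(\kappa L+\E[T])+2\Delta\tau/n=O(\kappa L).
\]
Since $L=4h\Delta$, Proposition~\ref{prop:lower} gives $\kappa=\Omega\big(\log\Delta/(\log\omega\,\log\log\Delta)\big)$, which is the claim.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

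Given a spanning tree, a sufficiently long fully utilized protocol can be protected against an unknown number of oblivious bit flips using $O(L+T)$ bits and $O(R+T)$ steps. If the latency is to depend only on the noise along one path, then bits and time trade off against each other, and we have determined the worst-case exponent of this tradeoff up to a factor $O(\log\log\Delta)$.

We leave four questions. Can the same bounds be achieved in polynomial time? Can the spanning tree, and with it the dependence on $D$, be removed? What is the best tradeoff for protocols that leave most links idle? Can the $\log\log\Delta$ gap be closed on some other network?

\end{document}
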